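# The Price of Node Connectivity in Networks with Metric Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheriyan and Vetta proved that, in a complete undirected graph with metric costs, a cheapest $k$-node connected spanning subgraph costs at most a constant times as much as a cheapest simple $k$-edge connected one. We show that the best constant tends to 2 as $k$ grows: for every $k\ge2$ it lies between $2-3/k$ and $\min\{4,\,2+29/\sqrt k\}$. We also ask what $k$-node connectivity costs relative to simple $\ell$-edge connectivity. As $k\to\infty$, the worst-case ratio is $(2+o(1))k/\ell$ for $\ell\ge k$, and it is $(1+o(1))(k-\ell+1)$ for $1\le k-\ell=o(\ell)$. Moreover, a simple $(2k+39)$-edge connected spanning subgraph can always be exchanged for a $k$-node connected one at no extra cost, and this is optimal up to the additive constant. The upper bounds rest on an augmentation theorem for graphs of minimum degree at least $k-1$.

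## 1 Introduction

A network that survives the failure of $k-1$ links may be disconnected by the failure of one node. It is natural to ask how much more must be spent to survive $k-1$ node failures. For arbitrary edge costs there is no bound. We consider *metric graphs*, that is, complete undirected graphs on a set $V$ of $n$ nodes, with non-negative edge costs $c$ obeying the triangle inequality.

Let $\mathrm{node}_k$ be the least cost of a $k$-node connected spanning subgraph. Let $\mathrm{edge}_\ell$ be the least cost of a *simple* $\ell$-edge connected spanning subgraph. Define the *price* $\rho(k,\ell)$ to be the least number such that
$$\mathrm{node}_k\le\rho(k,\ell)\cdot\mathrm{edge}_\ell$$
in every metric graph with $n>\max\{k,\ell\}$.

Cheriyan and Vetta [5] showed that $\rho(k,k)\le24$, and the journal version of their paper has 22. Their lower-bound examples have a ratio that tends to 1 as $k$ grows. This leaves room for node connectivity to be asymptotically free. It is not, and we determine the limit.

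**Theorem 1** *For every $k\ge2$,*
$$2-\frac3k\ \le\ \rho(k,k)\ \le\ \min\Big\{4,\ 2+\frac{29}{\sqrt k}\Big\}.$$

This is one case of a rate of exchange between the two kinds of connectivity.

**Theorem 2** *Let $k,\ell\ge2$ be integers.*

*(i) If $\ell\ge k$, then $(2k-3)/\ell\le\rho(k,\ell)\le\min\{4k,\ 2k+29\sqrt k\}/\ell$.*

*(ii) If $\ell\ge2k$, then $\rho(k,\ell)\le(2k+39)/\ell$.*

*(iii) If $k=\ell+d$, where $d\ge1$ and $7d+8\sqrt\ell\le\ell$, then*
$$d+1\ \le\ \rho(k,\ell)\ \le\ d+1+d\Big(\frac{31}{\sqrt\ell}+\frac{20d}{\ell}\Big).$$

*Given any simple $\ell$-edge connected spanning subgraph $H$, a $k$-node connected spanning subgraph of cost at most $c(H)$ times the stated upper bound can be found in polynomial time.*

Fix a large $\ell$ and let $k$ increase. To first order, each unit of node connectivity adds $2/\ell$ to the price until $k=\ell+1$, where the price is still $2+o(1)$. From there on, as long as $k-\ell=o(\ell)$, each unit adds the cost of the entire network. Theorem 2 also locates the point at which the price is 1.

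**Corollary 3** *Let $k\ge3$. Every metric graph with $n>2k+39$ satisfies $\mathrm{node}_k\le\mathrm{edge}_{2k+39}$. There are metric graphs with $\mathrm{node}_k>\mathrm{edge}_{2k-4}$.*

The constant 2 has a simple meaning. A simple $k$-edge connected graph gives every node $k$ distinct neighbours, and it puts $k$ edges across every cut. Our main tool says that, up to smaller terms, paying for these two properties *separately* buys node connectivity. For an integer $q\le n$ and a node $v$, let $r_v$ be the radius of the smallest ball centred at $v$ that contains at least $q$ nodes, counting $v$. Put $R_q=\sum_{v\in V}r_v$.

**Theorem 4** *Let $n>k\ge2$, let $t$ be an integer with $0\le t\le k/8$, and let $\lambda=2\lfloor(k-3t)/2\rfloor$. In a metric graph, suppose that we are given a simple spanning subgraph $D$ of minimum degree at least $k-1$, a $\lambda$-edge connected spanning multigraph $M$, and a Hamiltonian cycle $Q$. Then in polynomial time we can find an edge set $F$ such that $D+F$ is $k$-node connected and*
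$$c(F)\ \le\ c(M)+\big(5t+\tfrac32\big)\,c(Q)+8R_{k-t}.$$

The important feature is the coefficient 1 on $c(M)$.

Theorem 4 also sharpens the inequality behind the bound of [5]. Let $\sigma$ be the sum, over all nodes, of the costs of the $k$ cheapest incident edges, and let $mst$ be the cost of a minimum spanning tree. The spanning case of Theorem 1 in the 2005 version of [5] reads $\mathrm{node}_k\le10\sigma+2k\cdot mst$.

**Corollary 5** *For $n>k\ge64$, every metric graph satisfies $\mathrm{node}_k\le(1+8/\sqrt k)(\sigma+k\cdot mst)$. No constant smaller than 1 can replace the factor $1+8/\sqrt k$ for all large $k$.*

**Remarks:** All our lower bounds hold for points on a line (Appendix 1). Our results concern spanning subgraphs, and we do not treat the subset and survivable network problems of [5]. We do not know whether $\rho(k,k)\le2$ for every $k$.

### Previous work

For metric costs, Frederickson and Ja'Ja' [6] showed that $\rho(2,2)=1$. Bienstock, Brickell and Monma [2] showed that the two optima can differ for higher connectivity, and that $\rho(k,k)$ is finite for each fixed $k$. Cheriyan and Vetta [5] obtained a bound independent of $k$. They also observed that simplicity is essential, since parallel edges allow a ratio of order $k$. We know of no earlier sharp estimate for large $k$, and of no study of the case $\ell\ne k$.

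A different line of work approximates $\mathrm{node}_k$ itself. See Khuller and Raghavachari [11] and Kortsarz and Nutov [12] for metric costs, Chan, Fung, Lau and Yung [3] for metric costs with degree bounds, and Belgi and Nutov [1] for arbitrary costs. The node connectivity guarantees in these papers are not measured against $\mathrm{edge}_k$.

Several of our ingredients are borrowed. The selection of disjoint balls around well-separated centres follows [5]. Starting from minimum degree $k-1$, and using Mader's theorem [15] to see that a minimal augmentation is a forest, is the method of Cheriyan and Thurimella [4]. Uncrossing sets with few neighbours is standard; see Jordán [10]. To thin out an edge connected graph we use a rounding theorem of Kumar and Swamy [13], which improves one of Hershkowitz, Klein and Zenklusen [9].

The main departure from [5] is in how the balls are linked. There they are joined by about $k/2$ parallel tours, which loses a constant factor. We join them by a matching that copies an arbitrary edge connected multigraph. Each matching edge is chosen so that it also repairs the small node cuts at both of its ends.

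Section 2 presents three subroutines and an overview. Section 3 proves Theorem 4, and Section 4 derives the other results.

## 2 Preliminaries and an overview of the augmentation algorithm

From now on, *$k$-connected* means $k$-node connected. For a node set $A$ in a graph $G$, let $N(A)$ be the set of nodes outside $A$ with a neighbour in $A$, and let $N[A]=A\cup N(A)$. The function $|N(\cdot)|$ is submodular. A *separation* is a partition $(A,S,A')$ of $V$ such that $A$ and $A'$ are nonempty and no edge joins them. A graph on $n>k$ nodes is $k$-connected iff every separation has $|S|\ge k$. Adding an edge that is already present in a simple graph has no effect.

Consider first a special case. Suppose that $k$ is even and that $V$ consists of several groups, each with exactly $k$ nodes at distance zero from one another. Take a $k$-regular, $k$-edge connected multigraph whose nodes are the groups. Make each group a clique, and give each of the $k$ edges at a group its own end node. The edges between groups now form a matching. In a separation $(A,S,A')$, no group meets both $A$ and $A'$. At least $k$ matching edges leave the groups that meet $A$, and each of them has an end in $S$. So the graph is $k$-connected.

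In general the groups are replaced by balls, and two difficulties arise. First, cliques on the balls are expensive. We insert them anyway, and in the end we keep only a forest of the added edges. Second, a ball with $k$ nodes may be too wide, so we use balls with $k-t$ nodes. A separator can then contain a whole ball. To cope with this, we choose the matching carefully, and we set aside about $2t$ nodes of each ball as a reserve.

The algorithm has three subroutines. The first removes edges.

**Lemma 6** *Let $G$ be a simple $k$-connected graph, and let $D$ be a spanning subgraph of minimum degree at least $k-1$. If $F\subseteq E(G)-E(D)$ is inclusionwise minimal such that $D+F$ is $k$-connected, then $F$ is a forest.*

**Proof** (as in [4]): An edge of a $k$-connected graph is *critical* if its deletion destroys $k$-connectivity. Mader [15] proved that every cycle of critical edges contains a node of degree $k$. Every edge of $F$ is critical in $D+F$, and every node on a cycle of $F$ would have degree at least $k+1$. ■

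Call a node set $X$ *safe* if $|N(A)|\ge k$ for every nonempty $A\subseteq X$. The empty set is safe, and adding edges preserves safety. The second subroutine extends a safe set by one node, using one edge.

**Lemma 7** *Let $G$ be a simple graph of minimum degree at least $k-1$, let $X$ be safe, and let $v\notin X$. In polynomial time we can find a set $A\subseteq X+v$, called the* blocker *of $(X,v)$, such that:*

*(i) either $A=\emptyset$, or $v\in A$ and $|N(A)|=k-1$;*

*(ii) for every node $y\ne v$ outside $N[A]$, the set $X+v$ is safe in $G+vy$.*

**Proof:** Call a nonempty set $C\subseteq X+v$ *deficient* if $|N(C)|<k$. If there is no such set, take $A=\emptyset$. Since $X$ is safe, every deficient set contains $v$.

Every set $C$ with $v\in C\subseteq X+v$ has $|N(C)|\ge k-1$. For $C=\{v\}$ this is the degree condition. Otherwise $|N(C-v)|\ge k$ and $N(C-v)\subseteq N(C)+v$. Hence deficient sets have exactly $k-1$ neighbours, and any two deficient sets $C,C'$ satisfy
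$$|N(C\cup C')|\le|N(C)|+|N(C')|-|N(C\cap C')|\le k-1.$$
So the union $A$ of all deficient sets is deficient. It is the largest minimizer of a submodular function over the sets between $\{v\}$ and $X+v$, and can be computed in polynomial time.

Every deficient set $C$ has $N[C]\subseteq N[A]$. If $y\notin N[A]$, then the edge $vy$ gives each of them a new neighbour. ■

The third subroutine transfers a multigraph to a subset of the nodes.

**Lemma 8** *Let $\lambda\ge2$ be even, let $M$ be a $\lambda$-edge connected spanning multigraph of a metric graph, and let $Q$ be a Hamiltonian cycle. For any $W\subseteq V$ with $|W|\ge2$, we can find in polynomial time a loopless, $\lambda$-regular, $\lambda$-edge connected multigraph $M'$ on $W$ with $c(M')\le c(M)+\frac12c(Q)$.*

**Proof:** Add to $M$ a cheapest perfect matching on its odd-degree nodes. Shortcutting $Q$ shows that this costs at most $\frac12c(Q)$. All degrees are now even.

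*Splitting off* edges $su,sv$ replaces them by $uv$, which is discarded if it is a loop. This keeps degrees even and does not raise the cost. By a theorem of Lovász [14, Ex. 6.51], in an Eulerian multigraph every non-isolated node $s$ has a pair of edges whose splitting off preserves the edge connectivity between every two nodes other than $s$.

Use this theorem to isolate and delete the nodes of $V-W$, one at a time. Then, while some $s\in W$ has degree at least $\lambda+2$, split off one such pair at $s$. The cut around $s$ retains at least $\lambda$ edges. So does every other cut, because it separates two nodes other than $s$. The process ends with all degrees equal to $\lambda$. ■

## 3 The algorithm for augmenting a graph of minimum degree $k-1$

In this section we prove Theorem 4. We state the algorithm, show that its steps can be carried out, and then analyse its connectivity and cost. Put
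$$q=k-t,\qquad z=q-\lambda.$$
The hypotheses give $\lambda\ge2$, $q\ge7t$ and $z\in\{2t,2t+1\}$.

For each node $v$, let $B_v$ consist of $v$ and $q-1$ other nodes nearest to $v$, so that $r_v=\max_{x\in B_v}c(v,x)$. Write $r(X)=\sum_{v\in X}r_v$. The algorithm maintains a simple graph $G$, initially $D$. Neighbourhoods, safety and blockers refer to the current $G$. Appendix 2 lists the notation.

**(1) [CHOOSE HUBS AND CORES]**
Scan the nodes in nondecreasing order of $r_v$. If an earlier hub $w$ has $c(v,w)\le2r_v$, set $p(v)=w$ for one such $w$. Otherwise make $v$ a *hub* and set $p(v)=v$. Every node $v$ then satisfies
$$r_{p(v)}\le r_v\quad\text{and}\quad c(v,p(v))\le2r_v.$$

Let $W$ be the set of hubs, and call the sets $B_w$, $w\in W$, the *cores*. Distinct hubs $w,h$ have $c(w,h)>2\max\{r_w,r_h\}$, so the cores are pairwise disjoint. Let $Y$ be the set of nodes in no core.

If $|W|=1$, apply step (1′) and go to step (6). Otherwise skip step (1′), order the hubs cyclically along $Q$, and let $w^+$ be the successor of $w$. Then $w^+\ne w$ and $\sum_{w\in W}c(w,w^+)\le c(Q)$.

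**(1′) [A SINGLE HUB]**
Let $K$ consist of the first $k$ nodes of the scan, and make $K$ a clique. Process the nodes $v\notin K$ one at a time. Let $A$ be the blocker of $(X,v)$, where $X\subseteq V-K$ is the set already processed. Since $A$ misses $K$ and $|N(A)|<k$, there is a node $y\in K-N[A]$. Add $vy$. At the end, $V-K$ is safe.

**(2) [COMPLETE THE CORES]**
Make every core a clique.

**(3) [MAKE THE NODES OUTSIDE THE CORES SAFE]**
Each hub $w$ keeps a set $T_w\subseteq Y$, initially empty. Each node of $T_w$ is adjacent to its own *mate* in $B_{w^+}$, and these mates are distinct.

Process the nodes $v\in Y$ in the scanning order of step (1). Let $w=p(v)$, and let $A$ be the blocker of $(X,v)$, where $X\subseteq Y$ is the set already processed.

- (a) If some $y\in B_w\cup T_w$ lies outside $N[A]$, add $vy$.
- (b) Otherwise choose $y\in B_{w^+}-N[A]$ that is not the mate of a node of $T_w$. Add $vy$, and put $v$ into $T_w$ with mate $y$.

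At the end, $Y$ is safe.

**(4) [REALIZE THE MULTIGRAPH AS A MATCHING]**
Obtain $M'$ on $W$ from Lemma 8. Each hub $w$ keeps a set $P_w\subseteq B_w$ of *ports*, initially empty. We maintain the invariant
$$Y\cup P_w\ \text{ is safe for every hub } w.\tag{$*$}$$

Process the edges $wh$ of $M'$ one at a time. Choose $x\in B_w-P_w$ and $y\in B_h-P_h$ such that both $(Y\cup P_w)+x$ and $(Y\cup P_h)+y$ are safe in $G+xy$. Add $xy$, put $x$ into $P_w$ and $y$ into $P_h$, and call $x$ and $y$ *partners*. The chosen edges form a matching, and every core ends with exactly $\lambda$ ports.

**(5) [LINK THE RESERVES]**
The *reserve* of a hub $w$ is $Z_w=B_w-P_w$, which has $z$ nodes. For every hub $w$, add all edges between $Z_w$ and $Z_{w^+}$.

**(6) [PRUNE]**
Return an inclusionwise minimal $F\subseteq E(G)-E(D)$ such that $D+F$ is $k$-connected.

**Proposition 9** *The choices required in steps (3) and (4) exist, and $|T_w|\le t$ for every hub $w$.*

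**Proof:** Suppose that step (3)(b) is reached. Then $A\neq\emptyset$ and $|N(A)|=k-1$. Since $A\subseteq Y$, we have $B_w\subseteq N(A)$. So $N(A)$ has exactly $k-1-q=t-1$ nodes outside $B_w$. (In particular, this case does not occur when $t=0$.)

Each $u\in T_w$ lies in $N[A]$, so either $u$ or its mate lies in $N(A)-B_w$. These nodes are distinct for distinct $u$. Hence $|T_w|\le t-1$ before $v$ is inserted. At most $2(t-1)<q$ nodes of $B_{w^+}$ are excluded, so $y$ exists.

Now consider an edge $wh$ in step (4). Let $U_w=B_w-P_w$ and $U_h=B_h-P_h$. Since $M'$ is $\lambda$-regular, both sets have at least $q-(\lambda-1)\ge2t+1$ nodes. For $x\in U_w$, let $A_x$ be the blocker of $(Y\cup P_w,x)$. We claim that
$$|N[A_x]\cap U_h|\le t.$$

This is clear if $A_x=\emptyset$. Otherwise $x\in A_x\subseteq Y\cup B_w$ and $|N(A_x)|=k-1$. Take any $u\in B_w-x$.

- If $u\notin A_x$, then $u\in N(A_x)$, because $B_w$ is a clique.
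- If $u\in A_x$, then $u\in P_w$. Its partner is a port of another core, and so the partner lies in $N(A_x)$.

This exhibits $q-1$ distinct nodes of $N(A_x)$, none of them in $U_h$. Only $(k-1)-(q-1)=t$ nodes of $N(A_x)$ remain, and $A_x$ itself misses $U_h$. The claim follows.

Symmetrically, for $y\in U_h$, the blocker $A_y$ of $(Y\cup P_h,y)$ has $|N[A_y]\cap U_w|\le t$. Since
$$t|U_w|+t|U_h|<|U_w|\,|U_h|,$$
some pair $(x,y)\in U_w\times U_h$ has $y\notin N[A_x]$ and $x\notin N[A_y]$. By Lemma 7, the single edge $xy$ makes both enlarged sets safe. ■

**Proposition 10** *At the start of step (6), the graph $G$ is $k$-connected.*

**Proof:** Suppose that $(A,S,A')$ is a separation with $|S|<k$. Then neither $A$ nor $A'$ is contained in a safe set. If $|W|=1$, one of them misses the clique $K$ and so lies in the safe set $V-K$, a contradiction.

Let $|W|\ge2$. No core meets both $A$ and $A'$. By $(*)$, the set $A$ meets some core, and if $A$ misses all the reserves then it meets at least two cores. The same holds for $A'$.

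First, *$S$ contains at least $\lambda$ ports.* The hubs whose cores meet $A$ form a nonempty proper subset of $W$, and at least $\lambda$ edges of $M'$ leave this subset. The corresponding matching edges join $A\cup S$ to $A'\cup S$, so each has an end in $S$.

Second, *$S$ contains the reserves of two hubs.* If $A$ misses all the reserves, take two cores that meet $A$. Their reserves miss both $A$ and $A'$, and so lie in $S$. The same argument applies if $A'$ misses all the reserves.

Otherwise there are distinct hubs $w,h$ such that $Z_w$ meets $A$ and $Z_h$ meets $A'$. Consider either of the two arcs between $w$ and $h$ in the cyclic order. If no reserve in its interior were contained in $S$, then two consecutive reserves on the arc would meet $A$ and $A'$ respectively. Step (5) would have put an edge between $A$ and $A'$. So each arc has an interior hub whose reserve lies in $S$.

Ports and reserves are disjoint. Therefore $|S|\ge\lambda+2z=q+z\ge k$, a contradiction. ■

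**Proposition 11** $q\cdot r(W)\le2\,r(V-Y)$.

**Proof:** Let $w$ be a hub and let $x\in B_w$. If $p(x)=w$, then $r_w\le r_x$. Otherwise $2r_w<c(w,p(x))\le r_w+2r_x$. In both cases $r_w\le2r_x$. Sum over the $q$ nodes of each core. ■

**Proof of Theorem 4:** By Propositions 9 and 10 the algorithm is well defined, and each step takes polynomial time. The graph $D+F$ is $k$-connected, and $F$ is a forest by Lemma 6. It remains to bound $c(F)$.

Suppose first that $|W|=1$. An edge $vy$ chosen for $v\notin K$ costs at most $2r_v+2r_y\le4r_v$. Let $\Delta$ be the largest edge cost in the metric graph. The ends of an edge of cost $\Delta$ are joined by $\lambda$ edge-disjoint paths in $M$ and by two in $Q$. Hence $c(M)\ge\lambda\Delta$ and $c(Q)\ge2\Delta$. The forest $F$ has at most $k-1\le\lambda+3t$ edges inside $K$, so
$$c(F)\le c(M)+\tfrac32\,t\,c(Q)+4R_q.$$

Now let $|W|\ge2$. We group the edges of $F$ by the step that added them.

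- *Step (2).* The forest $F$ has at most $q-1$ edges inside $B_w$, each of cost at most $2r_w$. The total is at most $2(q-1)\,r(W)$.
- *Step (3).* An edge added for $v$ in case (a) costs at most $4r_v$, because $c(w,y)\le r_w\le r_v$ for $y\in B_w$, and $c(w,y)\le2r_y\le2r_v$ for $y\in T_w$. An edge added in case (b) costs at most $2r_v+c(w,w^+)+r_{w^+}$, and this case occurs at most $t$ times per hub. The total is at most $4r(Y)+t\,(c(Q)+r(W))$.
- *Step (4).* The edge chosen for $wh$ costs at most $r_w+c(w,h)+r_h$. The total is at most $c(M)+\frac12c(Q)+\lambda\,r(W)$.
- *Step (5).* The set $Z_w\cup Z_{w^+}$ has at most $4t+2$ nodes, so it spans at most $4t+1$ edges of $F$. Each edge between the two reserves costs at most $r_w+c(w,w^+)+r_{w^+}$. The total is at most $(4t+1)(c(Q)+2r(W))$.

In the sum, the coefficient of $c(Q)$ is $5t+\frac32$. The coefficient of $r(W)$ is $2q+\lambda+9t\le3q+7t\le4q$. By Proposition 11, we have $4q\,r(W)+4r(Y)\le8R_q$, which completes the proof. ■

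## 4 The algorithm for exchanging edge connectivity for node connectivity

Let $H$ be a simple $\ell$-edge connected spanning subgraph, where $\ell\ge2$. We obtain all the inputs of Theorem 4 from $H$, using two known results. Here $\delta(S)$ is the set of edges leaving $S$, and $S$ ranges over the nonempty proper subsets of $V$.

- (Wolsey [16]; see also [7].) In a metric graph, if $x\ge0$ and $x(\delta(S))\ge2$ for all $S$, then Christofides' algorithm finds a Hamiltonian cycle of cost at most $\frac32\sum_ec_ex_e$.
- (Kumar and Swamy [13, Theorem 1.1].) Let $j\ge4$ be even. If $0\le x\le1$ and $x(\delta(S))\ge j$ for all $S$, then a $(j-2)$-edge connected spanning subgraph of cost at most $\sum_ec_ex_e$ can be found in polynomial time.

**Proposition 12** *In polynomial time we can find:*

*(i) a Hamiltonian cycle $Q$ with $c(Q)\le3c(H)/\ell$;*

*(ii) for $2\le k\le\ell$, a spanning subgraph $D\subseteq H$ of minimum degree at least $k-1$ with $c(D)\le k\,c(H)/\ell$;*

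*(iii) for even $\lambda$ with $2\le\lambda\le\ell$, a $\lambda$-edge connected spanning subgraph $M$ with $c(M)\le(\lambda+2)\,c(H)/\ell$.*

*Moreover, (iv) $R_q\le2c(H)/(\ell-q+2)$ for $2\le q\le\ell$.*

**Proof:** For (i), put $x_e=2/\ell$ on the edges of $H$. For (iii), put $x_e=(\lambda+2)/\ell$ on the edges of $H$ if $\lambda+2\le\ell$, and take $M=H$ otherwise.

For (ii), take a cheapest extreme point $x$ of the polytope
$$\{x\in[0,1]^{E(H)}:\ x(\delta(v))\ge k\text{ for all }v\}.$$
The polytope contains the constant vector $k/\ell$, so $x$ costs at most $k\,c(H)/\ell$. By extremality, the number of fractional edges is at most the number of nodes that have a tight constraint and meet a fractional edge. Each such node meets at least two fractional edges. Counting edge ends now shows that every node meeting a fractional edge is tight and meets exactly two. Their values sum to 1. So the edges with $x_e=1$ form a suitable $D$.

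For (iv), at most $q-2$ nodes other than $v$ are at distance less than $r_v$ from $v$. As $H$ is simple, at least $\ell-q+2$ of its edges at $v$ cost $r_v$ or more. Sum over $v$. ■

For small $k$ we use a cruder augmentation.

**Proposition 13** *Let $n>k\ge2$, let $D$ be a simple spanning subgraph of minimum degree at least $k-1$, and let $Q$ be a Hamiltonian cycle. In polynomial time we can find $F$ such that $D+F$ is $k$-connected and $c(F)\le k\,c(Q)$.*

**Proof:** Let $s=\lceil k/2\rceil$. Join all pairs of nodes that are at most $s$ steps apart on $Q$. These edges form a $k$-connected graph [8]. Add them to $D$, and prune the added edges to a forest $F$ by Lemma 6.

Route each edge of $F$ along a path of $Q$ with at most $s$ edges. The edges routed through a fixed edge $e$ of $Q$ have their ends among the $s$ nodes preceding $e$ and the $s$ nodes following it. Since $F$ is a forest, there are at most $2s-1\le k$ of them. The triangle inequality gives the bound. ■

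**Proof of Theorems 1 and 2 and Corollary 3:** The lower bounds are proved in Appendix 1.

Let $\ell\ge k$. Propositions 12 and 13 give a $k$-connected graph of cost at most $(4k/\ell)\,c(H)$. Alternatively, for any integer $t$ with $0\le t\le k/8$, Proposition 12 and Theorem 4 give one of cost at most $c(H)$ times
$$\frac k\ell+\frac{k-3t+2}{\ell}+\frac{15t+4.5}{\ell}+\frac{16}{\ell-k+t+2}\ =\ \frac{2k+12t+6.5}{\ell}+\frac{16}{\ell-k+t+2}.\tag{$**$}$$

If $k<64$, then $4k\le2k+29\sqrt k$, and part (i) holds. If $k\ge64$, take $t=\lfloor\sqrt k\rfloor$. Then
$$\ell-k+t+2\ \ge\ \ell-k+\sqrt k\ \ge\ \ell/\sqrt k.$$
So $(**)$ is at most $(2k+28\sqrt k+6.5)/\ell\le(2k+29\sqrt k)/\ell$. This proves (i), and Theorem 1 is the case $\ell=k$.

If $\ell\ge2k$, take $t=0$. Then $\ell-k+2>\ell/2$, and $(**)$ is at most $(2k+38.5)/\ell$. This proves (ii) and the first assertion of Corollary 3.

For (iii), let $s=\lfloor\sqrt\ell\rfloor$. Starting from $D=H$, apply Theorem 4 in $d$ rounds. Round $i$ has target connectivity $\ell+i$ and uses $t=i+s$ and $M=H$. Its output is the graph $D$ of the next round.

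The hypotheses hold in every round. The current graph has minimum degree at least $\ell+i-1$, the condition $7d+8\sqrt\ell\le\ell$ gives $8t\le\ell+i$, and $\lambda\le\ell$. We have $q=\ell-s$. By Proposition 12(i) and (iv), each round costs at most $c(H)$ times
$$1+\frac{15(d+\sqrt\ell)+4.5}{\ell}+\frac{16}{s+2}\ \le\ 1+\frac{31}{\sqrt\ell}+\frac{20d}{\ell}.$$
Adding $c(H)$ for the initial graph proves (iii). ■

**Proof of Corollary 5:** Take $t=\lfloor\sqrt k\rfloor$. Let $D$ consist of the $k$ cheapest edges at each node, so that $c(D)\le\sigma$. At least $t+2$ of the $k$ edges chosen at $v$ cost $r_v$ or more, so $R_{k-t}\le\sigma/(t+2)$. Let $M$ be $\lambda$ copies of a minimum spanning tree, and choose $Q$ with $c(Q)\le2\,mst$. Theorem 4 gives
$$\mathrm{node}_k\le\Big(1+\frac8{t+2}\Big)\sigma+(k+7t+3)\,mst\le\Big(1+\frac8{\sqrt k}\Big)(\sigma+k\cdot mst).$$
The second assertion follows from the first example of Appendix 1. ■

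## Appendix 1: Examples giving the lower bounds in Section 1

Both examples consist of points on a line, with distances as costs. Some points coincide. A small perturbation makes them distinct and changes the ratios arbitrarily little.

**Proposition 14** *For all $k,\ell\ge2$, we have $\rho(k,\ell)\ge(2k-3)/\ell$.*

**Proof:** Place a set $L$ of $\max\{k,\ell\}+1$ nodes at position 0, a set $L'$ of the same size at position 2, and two nodes $a,b$ at position 1. Let $H$ consist of:

- cliques on $L$ and on $L'$, and the edge $ab$;
- edges from $a$ to $\lceil\ell/2\rceil$ nodes of $L$ and to $\lfloor\ell/2\rfloor$ nodes of $L'$;
- edges from $b$ to $\lfloor\ell/2\rfloor$ nodes of $L$ and to $\lceil\ell/2\rceil$ nodes of $L'$.

Then $H$ is simple and $c(H)=2\ell$. A cut that splits $L$ or $L'$ has at least $\ell$ edges, and so does a cut with one side contained in $\{a,b\}$. The remaining cuts have a side $L$, $L+a+b$, $L+a$ or $L+b$. They contain $\ell$, $\ell$, $2\lfloor\ell/2\rfloor+1$ and $2\lceil\ell/2\rceil+1$ edges respectively. So $H$ is $\ell$-edge connected.

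In a $k$-connected spanning subgraph, each of $a,b$ has at least $k-1$ edges to $L\cup L'$, each of cost 1. Deleting $a$ and $b$ leaves a $(k-2)$-connected graph, so at least $k-2$ edges of cost 2 join $L$ to $L'$. Hence $\mathrm{node}_k\ge4k-6$. ■

Taking $\ell=2k-4$ proves the second assertion of Corollary 3. The same example has $\sigma=2(k-1)$ and $mst=2$. Thus $\mathrm{node}_k/(\sigma+k\cdot mst)\ge(4k-6)/(4k-2)$, as required for Corollary 5.

**Proposition 15** *For $1\le d<\ell$, we have $\rho(\ell+d,\ell)\ge d+1$.*

**Proof:** Place $\ell$ nodes at position 0 and $\ell$ nodes at position 1. Let $H$ consist of a clique on each group and a perfect matching between them. Then $H$ is simple and $\ell$-regular, and $c(H)=\ell$. A set of $j$ nodes, where $1\le j\le\ell$, is left by at least $j(\ell+1-j)\ge\ell$ edges. So $H$ is $\ell$-edge connected.

In an $(\ell+d)$-connected spanning subgraph, each node at position 0 has at least $d+1$ neighbours at position 1. The cost is therefore at least $(d+1)\ell$. ■

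## Appendix 2: Table of notation for Section 3

| Meaning | Symbol |
|---|---|
| size of a core | $q=k-t$ |
| number of ports in a core | $\lambda=2\lfloor(k-3t)/2\rfloor$ |
| size of a reserve | $z=q-\lambda$ |
| ball of $q$ nodes around $v$, and its radius | $B_v$, $r_v$ |
| set of hubs, and the hub assigned to $v$ | $W$, $p(v)$ |
| hub following $w$ on $Q$ | $w^+$ |
| nodes in no core | $Y$ |
| nodes of hub $w$ handled by step (3)(b) | $T_w$ |
| ports and reserve of hub $w$ | $P_w$, $Z_w$ |
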